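\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\piz}{\overline{\pi}}
\newcommand{\zz}{\widehat{z}}
\newcommand{\vv}{\widehat{v}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\sign}{\operatorname{sign}}

\title{Strategizing against Q-learners:\\ The Exact Order of the Quantization Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strategic agents who face independent Q-learners in a repeated game are playing a stochastic game whose state is the learners' estimates. Arslantas, Yuceel and Sayin showed that quantizing this state with accuracy $\Delta$ changes the value by at most $\sqrt{|B|}H^3U\Delta/\tau$, where $B$ is the learners' joint action set, $H=1/(1-\gamma)$ the horizon, $U$ the payoff bound and $\tau$ the temperature. In this paper, we determine the worst-case error up to an absolute constant. The factor $\sqrt{|B|}H^3$ becomes $H^2m^{1/2}$ for general quantizers, $H^{3/2}m$ for entrywise rounding, and $H^{3/2}m^{1/2}$ for unbiased random quantizers, where $m$ is of order $\min\{H,1/\alpha\}$ for the step size $\alpha$. These bounds hold for every strategy profile, so they also cover any number of strategic agents with general-sum payoffs. We give matching examples for every step size and every $\gamma\geq1/2$. For a fixed zero-sum game, we show that the exponent of $H$ drops to one and that the undiscounted game has a value, which the finite games approximate at a linear rate.
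\end{abstract}

\section{INTRODUCTION}

\IEEEPARstart{A}{n} agent who knows how its opponents learn can steer their learning. Arslantas, Yuceel and Sayin \cite{AYS} formulated this as a control problem in which \emph{advanced} agents (A-types) play a normal-form game repeatedly with \emph{naive} agents (N-types) running independent Q-learning (IQL). The result is a stochastic game (SG) with a continuum of states, which they solve by quantization. The size of the finite model is exponential in the dimension, with a base set by the mesh. It is therefore important to know \emph{how fine} the mesh has to be.

For one A-type or two competing A-types, their main result \cite[Proposition 3]{AYS} states that a quantizer with $\ell_1$ error at most $\Delta$ satisfies
\begin{equation}\label{eq:old}
\|v_\kappa-\vv_\kappa\|_\infty\leq\frac{U\Delta\sqrt{|B|}}{\tau(1-\gamma)^3},
\end{equation}
where $v_\kappa$ and $\vv_\kappa$ are the exact and quantized values. The proof bounds one Bellman step at a time.

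We compare the laws of entire plays instead, and use a property of IQL that \eqref{eq:old} does not exploit. An error in the estimate of an action affects the play only to the extent that this action is played, and each time it is played the error shrinks by the factor $1-\alpha$. Each rounding error thus has a bounded total influence, however rarely the learner explores. This leads to the bounds in Table~\ref{tab:main}.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\caption{Error in units of $U\Delta/\tau$, with $H$ and $m$ as in \eqref{eq:Hm}}
\label{tab:main}
\begin{tabular}{l|c|l}
\textbf{Setting} & \textbf{Bound} & \textbf{Tightness}\\ \hline\hline
General quantizer \cite{AYS} & $\sqrt{|B|}\,H^3$ & not tight\\ \hline
General quantizer & $H^2m^{1/2}$ & up to a constant\\
Entrywise quantizer & $\sqrt2\,H^{3/2}m$ & up to a constant\\
Unbiased quantizer & $\sqrt2\,H^{3/2}m^{1/2}$ & up to a constant\\
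Fixed game and learners & $O(H)$ & in the exponent
\end{tabular}
\end{table}

\textbf{Related Works.} Strategizing against no-regret learners is studied in \cite{Deng}, and its computational hardness in \cite{Assos}. The approach of \cite{AYS} has been carried over to experience-weighted attraction \cite{EWA} and to Q-learners in stochastic security games \cite{Omni}. The error bound in \cite[Proposition 2]{Omni} has the same form as \eqref{eq:old}, and we know of no sharper one for this model.

Finite approximations of general control problems are treated in \cite{SLY}, and those of general-sum games in \cite{SAY}. The average-cost rates in \cite{KY} assume that the kernel is a Wasserstein contraction or is minorized by a fixed measure. Likewise, the approximation of the uniform value of hidden SGs in \cite{CLSZ} assumes a Doeblin condition. We impose no such assumption.

Several of our tools are known. We differentiate the law of the play by the likelihood-ratio method \cite{Glynn}. Comparing whole trajectories is known to save factors of the horizon, e.g., in imitation learning \cite{FBM}. Our coupling follows the tradition of distance-diminishing learning models \cite{Norman}. The stagnation of nearest rounding and the square-root gain of stochastic rounding are familiar in numerical analysis \cite{CHM}. The new ingredients are the estimates specific to IQL (Lemmas~\ref{lem:energy} and \ref{lem:couple}) and the games that attain the bounds.

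\textbf{Motivating Example.} One experiment in \cite{AYS} has a four-action learner with $\alpha=0.05$ and $\gamma=0.8$. If each entry is rounded with error at most $\delta$, then \eqref{eq:old} gives $1000\,U\delta/\tau$, whereas our entrywise bound is below $66\,U\delta/\tau$. For $\gamma=0.99$, the coefficients are $8\cdot10^6$ and less than $2.4\cdot10^4$. The same accuracy is then certified by a grid over $300$ times coarser in each coordinate.

\textbf{Contributions.} We establish the following:
\begin{itemize}
\item Dimension-free error bounds for three classes of quantizers (Proposition~\ref{pro:main}). Under the hypothesis of \eqref{eq:old}, the gain is at least $\sqrt{|B|/(1-\gamma)}$. The bounds also certify the computed strategies, including equilibria of general-sum games.
\item An error of order $\Delta/(1-\gamma)$ for each fixed zero-sum game, and the existence and approximation of its long-run value (Proposition~\ref{pro:fixed}).
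\item Lower bounds that match Proposition~\ref{pro:main} jointly in $U,\Delta,\tau,\alpha$ and $\gamma$ (Proposition~\ref{pro:lower}).
\end{itemize}

\textbf{Organization.} Section~\ref{sec:model} describes the SG and its finite models. Section~\ref{sec:upper} proves the upper bounds, Section~\ref{sec:lower} gives the matching examples, and Section~\ref{sec:end} concludes. The four lemmas are proved in the appendices.

\section{STRATEGIC ACTORS AGAINST QUANTIZED Q-LEARNERS}\label{sec:model}

We use the model of \cite{AYS}. A-type $j$ and N-type $i$ have finite action sets $A^j$ and $B^i$, and payoffs $u^j$ and $\overline u^i$ defined on $A\times B$, where $A=\prod_jA^j$ and $B=\prod_iB^i$. Let $U=\max_{j,a,b}|u^j(a,b)|$. All agents move simultaneously at stages $k=0,1,\ldots$

\textbf{N-type:} Agent $i$ holds an estimate $q^i\in\mathbb R^{B^i}$. At the state $z=(q^i)_i\in\mathbb R^d$, where $d=\sum_i|B^i|$, the N-types play $b$ with probability
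\begin{equation}\label{eq:soft}
\piz(z)(b)=\prod_i\frac{\exp(q^i(b^i)/\tau)}{\sum_{\tilde b^i\in B^i}\exp(q^i(\tilde b^i)/\tau)},
\end{equation}
where $\tau>0$. The entry $q^i(b^i)$ is then replaced by $\beta q^i(b^i)+\alpha\overline u^i(a,b)$, where $\alpha\in(0,1)$ and $\beta=1-\alpha$. The other entries do not change. Denote the new state by $F(z,a,b)$. If $P_b$ is the coordinate projection onto the played entries, then
\begin{equation}\label{eq:linear}
F(z,a,b)-F(z',a,b)=(I-\alpha P_b)(z-z').
\end{equation}
The state space $Z\subset\mathbb R^d$ is any compact set invariant under $F$, such as a cube whose side interval contains all the N-types' payoffs.

\textbf{A-type:} These agents know the model and the initial state, observe all actions, and discount by $\gamma\in(0,1)$. Our bounds involve the two time scales
\begin{equation}\label{eq:Hm}
H=\frac1{1-\gamma},\qquad m=\frac1{1-\gamma(1-\alpha)}.
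\end{equation}
Note that $1\leq m\leq\min\{H,1/\alpha\}\leq2m$.

\begin{definition}[Quantizers]\label{def:q}
A quantizer is a possibly random map $\Phi$ from $Z$ to a finite set $D\subset Z$. We consider three classes with accuracy $\Delta$.
\begin{itemize}
\item[(a)] General: $\Phi$ is deterministic and $\|\Phi(z)-z\|_2\leq\Delta$ for all $z$.
\item[(b)] Entrywise: $\Phi$ applies to each entry a deterministic scalar map $\phi$, which may depend on the entry, with $\phi\circ\phi=\phi$. It moves each entry of N-type $i$ by at most $\delta_i$, and $\sum_i\delta_i^2\leq\Delta^2$.
\item[(c)] Unbiased: $\E\Phi(z)=z$ and $\E\|\Phi(z)-z\|_2^2\leq\Delta^2$ for all $z$, with fresh randomness at each use.
\end{itemize}
\end{definition}

Class (a) contains every quantizer allowed in \eqref{eq:old}. In class (b), $\Delta$ does not grow with the numbers of actions.

Given the initial state $z_0=z$, set $\zz_0=\Phi(z)$ and
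\begin{equation}\label{eq:track}
z_{k+1}=F(z_k,a_k,b_k),\quad \zz_{k+1}=\Phi(F(\zz_k,a_k,b_k)).
\end{equation}
We call $\zz_k$ the \emph{tracker}. A strategy of an A-type assigns a mixed action to each history $h_k=(\zz_0,a_0,b_0,\ldots,\zz_k)$. In the \emph{true game}, $b_k\sim\piz(z_k)$. In the \emph{finite game}, $b_k\sim\piz(\zz_k)$. The two games have the same histories and strategies. For a profile $\pi$ and $0\leq\kappa\leq\infty$, let $J^j_\kappa(z,\pi)$ and $\widehat J^j_\kappa(z,\pi)$ be the respective expectations of $\sum_{k=0}^\kappa\gamma^ku^j(a_k,b_k)$.

The \emph{zero-sum case} is that of two A-types with $u^1+u^2\equiv0$. It includes a single A-type, by giving the second only one action. In this case, define
\begin{equation}\label{eq:shapley}
(\mathcal T_\gamma f)(z)=\operatorname*{val}_a\sum_b\piz(z)(b)\big[u^1(a,b)+\gamma f(F(z,a,b))\big],
\end{equation}
where $\operatorname{val}$ is the minimax value of a matrix. Starting from $v_{-1}=\vv_{-1}=0$, let
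\begin{equation}\label{eq:values}
v_\kappa=\mathcal T_\gamma v_{\kappa-1},\qquad \vv_\kappa(z)=\E\big[(\mathcal T_\gamma\vv_{\kappa-1})(\Phi(z))\big].
\end{equation}
For deterministic $\Phi$, these are the functions in \eqref{eq:old}. The operator $\mathcal T_\gamma$ is monotone and a $\gamma$-contraction, so the uniform limits $v_\infty$ and $\vv_\infty$ exist. Backward induction, as in \cite{Shapley}, gives
\begin{equation}\label{eq:supinf}
v_\kappa=\sup_{\pi^1}\inf_{\pi^2}J^1_\kappa(\cdot,\pi),\qquad \vv_\kappa=\sup_{\pi^1}\inf_{\pi^2}\widehat J^1_\kappa(\cdot,\pi).
\end{equation}
The first identity holds with or without the tracker in the histories, since the tracker affects neither the payoffs nor the transitions of $z_k$ in the true game.

\section{APPROXIMATING THE STOCHASTIC GAME}\label{sec:upper}

We start with the regularity of the value. The Lipschitz constants of \cite[Proposition 2]{AYS} tend to $\sqrt{|B|}UH^2/\tau$ as $\kappa\to\infty$. The first bound below is dimension-free, and the second does not depend on the horizon.

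\begin{proposition}\label{pro:lip}
In the zero-sum case, for all $\kappa\leq\infty$ and $z,z'\in Z$,
\begin{align}
|v_\kappa(z)-v_\kappa(z')|&\leq\frac{UH\sqrt m}{\tau}\|z-z'\|_2,\label{eq:lip1}\\
|v_\kappa(z)-v_\kappa(z')|&\leq C\big(1-\rho(z,z')\big)\leq\frac{C}{\alpha\tau}\|z-z'\|_1,\label{eq:lip2}
\end{align}
where
\[
\rho(z,z')=\exp\Big(-\frac{\|z-z'\|_1}{\alpha\tau}\Big),\qquad C=\frac{2U}{\min_{Z\times Z}\rho}.
\]
\end{proposition}

\begin{proof}
The first lemma shows that an error in the state matters only through the entries that are played.

\begin{lemma}\label{lem:score}
Fix a profile $\pi$, and let $z_k,e_k\in\mathbb R^d$ be functions of $h_k$. For $t\in[0,1]$, let $\E_t$ be the expectation when the A-types follow $\pi$ and $b_k\sim\piz(z_k+te_k)$ at every stage. Put
\[
\mathcal E_k=\sum_{\ell=0}^k\|P_{b_\ell}e_\ell\|_2^2.
\]
Then, for every $j$ and $k$,
\[
\big|\E_1u^j(a_k,b_k)-\E_0u^j(a_k,b_k)\big|\leq\frac U\tau\sup_t\sqrt{\E_t\mathcal E_k}.
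\]
\end{lemma}

The second lemma uses the fact that these same entries contract. Let $g_k=\sum_{s=0}^k\beta^s$.

\begin{lemma}\label{lem:energy}
Let $e_0=\xi_0$ and $e_{\ell+1}=(I-\alpha P_{b_\ell})e_\ell+\xi_{\ell+1}$.
\begin{itemize}
\item[(a)] We always have $\sqrt{\mathcal E_k}\leq\sum_{\ell=0}^k\sqrt{g_{k-\ell}}\,\|\xi_\ell\|_2$.
\item[(b)] If, for all $\ell$, $\xi_{\ell+1}=P_{b_\ell}\xi_{\ell+1}$ and the entries of $\xi_\ell$ belonging to N-type $i$ are at most $\delta_i$ in absolute value, then $\mathcal E_k\leq(k+1)g_k^2\sum_i\delta_i^2$.
\item[(c)] If, for all $\ell$, $\E[\xi_{\ell+1}\mid e_\ell,b_\ell]=0$ and $\E\|\xi_\ell\|_2^2\leq\Delta^2$, then $\E\mathcal E_k\leq2(k+1)g_k\Delta^2$.
\end{itemize}
\end{lemma}

Since $\sum_k\gamma^kg_k=Hm$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:sum}
\sum_{k\geq0}\gamma^k\sqrt{g_k}\leq H\sqrt m.
\end{equation}
Now omit the tracker, and let $z_k$ and $z_k'$ be the states reached from $z$ and $z'$ along the same action history. By \eqref{eq:linear}, $e_k=z_k'-z_k$ obeys the recursion of Lemma~\ref{lem:energy} with $\xi_0=z'-z$ and all other $\xi_\ell=0$. Hence $\mathcal E_k\leq g_k\|z-z'\|_2^2$. By Lemma~\ref{lem:score} and \eqref{eq:sum}, the payoff of every profile satisfies the bound \eqref{eq:lip1}. By \eqref{eq:supinf}, so does the value.

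For \eqref{eq:lip2}, we couple the N-types' actions at the two states.

\begin{lemma}\label{lem:couple}
For any $z,z'$, there is $\nu:B\to[0,1]$ such that $\nu\leq\piz(z)$, $\nu\leq\piz(z')$ and, for every $a$,
\[
\sum_b\nu(b)\,\rho\big(F(z,a,b),F(z',a,b)\big)=\rho(z,z').
\]
\end{lemma}

We prove the first inequality in \eqref{eq:lip2} by induction from $v_{-1}=0$. If it holds for $v_{\kappa-1}$, then the oscillation of $v_{\kappa-1}$ on $Z$ is at most $C-2U$. Thus, all the numbers $u^1(a,b)+\gamma v_{\kappa-1}(y)$ with $y\in Z$ lie in an interval of length $C$. Fix $a$, and split each of $\piz(z)$ and $\piz(z')$ into $\nu$ and a remainder. The sums in \eqref{eq:shapley} at $z$ and $z'$ then differ by at most
\begin{multline*}
C\sum_b\nu(b)\big[1-\rho(F(z,a,b),F(z',a,b))\big]\\
+C\Big(1-\sum_b\nu(b)\Big)=C\big(1-\rho(z,z')\big).
\end{multline*}
As $\operatorname{val}$ is non-expansive, the induction is complete. The case $\kappa=\infty$ follows in the limit, and the last inequality in \eqref{eq:lip2} follows from $1-\exp(-x)\leq x$.
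\end{proof}

We can now state the main result.

\begin{proposition}\label{pro:main}
Consider any number of A-types with arbitrary payoffs, and a quantizer as in Definition~\ref{def:q}. Let
\begin{equation}\label{eq:eps}
\varepsilon=\frac{U\Delta}{\tau}\cdot
\begin{cases}
H^2m^{1/2}&\text{in class (a),}\\
\sqrt2\,H^{3/2}m&\text{in class (b),}\\
\sqrt2\,H^{3/2}m^{1/2}&\text{in class (c).}
\end{cases}
\end{equation}
Then, for all $j$, $z$, $\pi$ and $\kappa\leq\infty$,
\begin{equation}\label{eq:main}
|J^j_\kappa(z,\pi)-\widehat J^j_\kappa(z,\pi)|\leq\varepsilon.
\end{equation}
In particular, $\|v_\kappa-\vv_\kappa\|_\infty\leq\varepsilon$ in the zero-sum case.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:score} with $e_k=\zz_k-z_k$, so that $t=0$ is the true game and $t=1$ is the finite game. With $W_k=\sup_t\sqrt{\E_t\mathcal E_k}$, the left-hand side of \eqref{eq:main} is at most $(U/\tau)\sum_k\gamma^kW_k$. By \eqref{eq:linear} and \eqref{eq:track}, $e_k$ obeys the recursion of Lemma~\ref{lem:energy}, where $\xi_\ell$ is the rounding error made in producing $\zz_\ell$.

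In class (a), Lemma~\ref{lem:energy}(a) and \eqref{eq:sum} give
\[
\sum_k\gamma^kW_k\leq\Delta\sum_\ell\gamma^\ell\sum_s\gamma^s\sqrt{g_s}\leq\Delta H^2\sqrt m.
\]

In class (b), an entry that is not played has already been rounded, so $\Phi$ does not move it again. Hence Lemma~\ref{lem:energy}(b) applies. We have
\[
g_k^2\leq\sum_{s,s'\leq k}\beta^{\max\{s,s'\}}=\sum_{s\leq k}(2s+1)\beta^s,
\]
and so $\sum_k\gamma^kg_k^2\leq2Hm^2$. Since $\sum_k\gamma^k(k+1)=H^2$, the Cauchy--Schwarz inequality yields
\[
\sum_k\gamma^kW_k\leq\Delta\sum_k\gamma^k\sqrt{k+1}\,g_k\leq\Delta H\sqrt{2Hm^2}.
\]

In class (c), the conditional law of each rounding error does not depend on $t$. Hence Lemma~\ref{lem:energy}(c) applies under every $\E_t$, and
\[
\sum_k\gamma^kW_k\leq\Delta\sum_k\gamma^k\sqrt{2(k+1)g_k}\leq\Delta H\sqrt{2Hm}.
\]
This proves \eqref{eq:main}. The bound on the values follows from \eqref{eq:supinf}.
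\end{proof}

\begin{remark}
Every discounted SG with finitely many players, states and actions has a stationary profile that is an equilibrium from every state \cite{Fink}. Let the A-types play such an equilibrium of the finite game as a function of the tracker, with public rounding outcomes in class (c). Applying \eqref{eq:main} to this profile and to a deviation shows that no history-dependent deviation gains more than $2\varepsilon$ in the true game. Likewise, in the zero-sum case, an optimal strategy of the finite game guarantees $v_\infty-2\varepsilon$. These strategies need only $|D|$ memory states.
\end{remark}

\begin{remark}
Consider $n$ N-types and a grid of spacing $2\delta$ that contains the initial state. If each entry is rounded without bias to one of its two neighbors, then only the played entries incur an error, each with variance at most $\delta^2$. The proof for class (c) therefore applies with $\Delta=\sqrt n\,\delta$. This gains a factor $\sqrt m$ over the bound for nearest rounding on the same grid.
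\end{remark}

Proposition~\ref{pro:main} is uniform over all games. If we allow the constant $C$, which depends on the game and the learners but not on $\gamma$, then a single factor of $H$ remains.

\begin{proposition}\label{pro:fixed}
In the zero-sum case, let $\Phi$ be any quantizer and $\Delta_1=\sup_z\E\|\Phi(z)-z\|_1$. Then, for all $\kappa\leq\infty$,
\begin{equation}\label{eq:fixed}
\|v_\kappa-\vv_\kappa\|_\infty\leq\frac{C\Delta_1}{\alpha\tau}H.
\end{equation}
Moreover, there is a number $\overline v$, independent of the initial state, such that the A-types have stationary strategies guaranteeing expected average payoffs of at least $\overline v-C/K$ and $-\overline v-C/K$, respectively, over the first $K$ stages, for every $K\geq1$. For all $\gamma$,
\begin{equation}\label{eq:avg}
\|(1-\gamma)\vv_\infty-\overline v\|_\infty\leq C\Big(\frac{\Delta_1}{\alpha\tau}+1-\gamma\Big).
\end{equation}
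\end{proposition}

\begin{proof}
Compare both $v_\kappa(z)$ and $\vv_\kappa(z)$ with $\E v_\kappa(\Phi(z))$. By \eqref{eq:values} and \eqref{eq:lip2},
\[
\|v_\kappa-\vv_\kappa\|_\infty\leq\frac{C\Delta_1}{\alpha\tau}+\gamma\|v_{\kappa-1}-\vv_{\kappa-1}\|_\infty.
\]
This is the recursion of \cite{AYS} with the new Lipschitz constant, and it gives \eqref{eq:fixed}.

Next, we use the standard vanishing-discount argument. Fix $z^*\in Z$. By \eqref{eq:lip2} and the Arzel\`a--Ascoli theorem, there is a sequence $\gamma\to1$ along which $v_\infty-v_\infty(z^*)$ converges uniformly to some $f$, and $(1-\gamma)v_\infty(z^*)$ converges to some $\overline v$. The oscillation of $f$ is at most $C$. Passing to the limit in $v_\infty=\mathcal T_\gamma v_\infty$ gives $\overline v+f=\mathcal T_1f$. If the first A-type always plays optimally in the matrix game defining $(\mathcal T_1f)(z_k)$, then
\[
\E\big[u^1(a_k,b_k)+f(z_{k+1})-f(z_k)\big]\geq\overline v
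\]
against any opponent. Summing over $k<K$ gives the guarantee, and the second A-type is symmetric.

Finally, add a constant to $f$ so that $0\leq f\leq C$. Then
\[
\mathcal T_\gamma(f+H\overline v)\leq\mathcal T_1f+\gamma H\overline v=f+H\overline v,
\]
and monotone iteration gives $v_\infty\leq H\overline v+C$. The normalization $-C\leq f\leq0$ similarly gives $v_\infty\geq H\overline v-C$. Together with \eqref{eq:fixed}, this proves \eqref{eq:avg}.
\end{proof}

\section{WORST-CASE EXAMPLES}\label{sec:lower}

The order $\Delta_1H$ in \eqref{eq:fixed} is attained in a very small game. Take one N-type with actions $\pm1$ and zero payoffs, let $Z=[-1,1]^2$, and pay the A-type $Ub$. For $\Delta\leq1$, round the entry of $+1$ to the nearest point of $\Delta(\mathbb Z+\frac13)$ and the other entry to the nearest point of $\Delta\mathbb Z$, with $\pm1$ added to both grids. Then $\Delta_1\leq\Delta$. From $z=0$, the state stays at $0$ and the tracker stays at $(\Delta/3,0)$. The error is $UH\tanh(\Delta/(6\tau))$.

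Matching Proposition~\ref{pro:main} requires games that amplify a small bias. Since the error never exceeds $2UH$, the next result determines the worst case up to an absolute constant.

\begin{proposition}\label{pro:lower}
There is an absolute constant $c>0$ with the following property. Let $\alpha\in(0,1)$, $\gamma\in[\frac12,1)$ and $\tau,\Delta,U>0$. For each class in Definition~\ref{def:q}, there are a game with one A-type and three N-types, a cube $Z$, and a quantizer of that class such that
\[
\|v_\infty-\vv_\infty\|_\infty\geq c\min\{\varepsilon,UH\},
\]
with $\varepsilon$ as in \eqref{eq:eps}. In class (a), the quantizer is a nearest-point map with $\ell_1$ error at most $\Delta$, and no agent has more than three actions. In class (b), it is nearest rounding to a uniform grid. In classes (b) and (c), six actions per agent suffice when $\alpha\leq1-\gamma$.
\end{proposition}

\begin{proof}
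The three N-types are a \emph{clock}, a \emph{coin} and a \emph{judge}. Quantization slightly changes the bias of the coin. The judge takes a weighted vote over $N$ tosses, timed by the clock, and then repeats its verdict. The following lemma measures how the vote amplifies the bias.

\begin{lemma}\label{lem:vote}
Let $Y_1,\ldots,Y_N\in\{\pm1\}$ be adapted to a filtration $(\mathcal F_k)$, with $\mu_k=\E[Y_k\mid\mathcal F_{k-1}]\geq0$. Suppose that $\Pr(\mu_k\geq\mu)\geq\theta$ for all $k$, where $\mu,\theta>0$. Let $S=\sum_kw_kY_k$ for fixed weights with $\frac13\leq w_k\sqrt N\leq1$, and let $S^0$ be the same sum with independent fair signs. Then there is an $x$, not of the form $\sum_k\pm w_k$, such that
\[
\Pr(S>x)-\Pr(S^0>x)\geq c_\theta\min\{1,\mu\sqrt N\},
\]
where $c_\theta>0$ depends only on $\theta$.
\end{lemma}

Set $M=\lfloor m\rfloor$ and $T=M\lceil H/M\rceil$. Since $M\leq\min\{H,1/\alpha\}$,
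\begin{equation}\label{eq:MT}
M\geq m/2,\qquad\beta^{M-1}\geq1/3,\qquad H\leq T\leq2H.
\end{equation}
Let $N=M$ in class (a) and $N=T$ otherwise, and put $p=N/M$ and $K=T+N$. Divide time into phase $0$ of length $n_0=T$, phases $s=1,\ldots,p$ of length $n_s=M$, and an infinite phase $p+1$ starting at stage $K$. The construction has parameters $x$, $\Lambda$ and $R$, chosen in this order, with $R$ large.

\textbf{The Clock.} Its actions are $0,\ldots,p+1$. Action $p+1$ has payoff and initial entry zero. Action $s\leq p$ has the constant payoff $-R\lambda_s\beta^{n_s-1/2}$ and the initial entry $R\lambda_s(1-\beta^{n_s-1/2})$. After $r$ plays, this entry equals
\[
R\lambda_s(\beta^r-\beta^{n_s-1/2}),
\]
which is positive for $r<n_s$ and negative for $r=n_s$. Take $\lambda_p=1$, and choose the other $\lambda_s$ backwards so that $\lambda_s(\beta^{n_s-1}-\beta^{n_s-1/2})>\lambda_{s+1}$. A greedy clock then plays $s$ throughout phase $s$, and its leading entry always has a margin proportional to $R$. Note that $p=1$ in class (a). If $\alpha\leq1-\gamma$, then $M\geq H/4$, and so $p\leq4$.

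\textbf{The Judge.} Let $a$ and $X$ be the actions of the A-type and the coin, both in $\{-1,0,1\}$, and put $Y_k=a_kX_k$. The judge has actions $\pm1$. Action $-1$ has payoff and initial entry zero. Action $+1$ pays $R$ when the clock plays $p+1$, and pays $R(\eta_saX-\Lambda)$ when the clock plays $s\leq p$, where
\[
\eta_0=0,\qquad\eta_s=\frac{\beta^{-(p-s)M}}{\alpha\sqrt N}\quad(1\leq s\leq p).
\]
Its initial entry is $R(\beta^{-K}(\Lambda-x)-\Lambda)$. Write $s(\ell)$ for the phase of stage $\ell$. While the judge keeps playing $+1$, this entry at stage $k\leq K$ equals
\[
R\Big(\beta^{k-K}(\Lambda-x)-\Lambda+\sum_{\ell<k}\alpha\beta^{k-1-\ell}\eta_{s(\ell)}Y_\ell\Big).
\]
Choose $\Lambda$ so large that this is at least $R$ for all $k<K$ and all values of the $Y_\ell$. At stage $K$, the entry is $R(S-x)$, where $S=\sum_{\ell=T}^{K-1}w_\ell Y_\ell$ and $\beta^{M-1}\leq w_\ell\sqrt N\leq1$. We take $x$ outside the finite set of sums $\sum_\ell\pm w_\ell$. A greedy judge then plays $+1$ before stage $K$ and $\sign(S-x)$ from stage $K$ on, again with margins proportional to $R$.

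\textbf{The Payoff.} The A-type receives $U$ times the judge's action when the clock plays $p+1$, and zero otherwise. Let $Z=[-\Gamma,\Gamma]^d$, where $\Gamma$ is a multiple of $\Delta$ that exceeds the absolute values of all the N-types' payoffs and initial entries by at least $(K+2)\Delta$.

Each quantizer below moves every entry by at most $\Delta$. Thus $\|\zz_k-z_k\|_\infty\leq(k+1)\Delta$, whatever $R$ is. As $R\to\infty$, the clock and the judge therefore act as described up to any fixed stage with probability tending to one, in both games and uniformly over strategies. The discounted payoff tends to
\[
U\gamma^KH\big(2\Pr(S>x)-1\big),
\]
and $\gamma^K\geq\gamma^{4H}\geq4^{-4}$ because $\gamma\geq\frac12$.

The coin has actions $\pm1$ with initial entries zero. When it chooses between them with a gap $G_k$ between their entries, its mean action is $\tanh(G_k/(2\tau))$. In each class, we arrange the following in the limit $R\to\infty$. In one game, $Y_T,\ldots,Y_{K-1}$ are independent fair signs. In the other, their law does not depend on $x$ or $\Lambda$, and satisfies Lemma~\ref{lem:vote} with $\theta=10^{-5}$ and $\mu=\tanh(G/(2\tau))$ for some $G>0$. With $x$ from the lemma and $R$ large, the two payoffs then differ by at least
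\begin{equation}\label{eq:gap}
c'\,UH\min\{1,G\sqrt N/\tau\}
\end{equation}
for an absolute $c'>0$. By \eqref{eq:MT}, it remains to achieve $G=H\Delta/9$, $G=M\Delta/9$ and $G=\sqrt M\Delta/9$ in classes (a), (b) and (c), respectively. Let $\mathbf 1_+$ be the unit vector of the coin's entry for $+1$.

\textbf{General Quantizers.} The A-type has the single action $a=1$, and the coin's actions $\pm1$ pay zero. Give the coin a third action $0$, with the same payoff and initial entry as the clock's action $0$. In the limit, the coin plays $0$ during phase $0$ and $\pm1$ afterwards. In the true game, its tosses are fair.

Phase $0$ has a single intended action profile $(a,b)$. Let $\widehat y_0$ be the initial state and, for $1\leq k\leq T$, set
\[
y_k=F(\widehat y_{k-1},a,b),\qquad\widehat y_k=y_k+\tfrac\Delta3\mathbf 1_+.
\]
Let $O_k$ be the open $\ell_1$ ball of radius $\Delta/2$ around $y_k$. The set $D$ consists of $\widehat y_0,\ldots,\widehat y_T$, all states reachable from $\widehat y_T$ by at most $M$ exact updates with the intended actions of phase $1$, and a finite $\Delta$-net in $\ell_1$ of $Z\setminus\bigcup_kO_k$, contained in that set. Let $\Phi$ select a nearest point of $D$ in $\ell_1$. Then $\|\Phi(z)-z\|_1\leq\Delta$ on all of $Z$.

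For large $R$, the clock's entries keep the listed states of different stages far apart, so $\widehat y_k$ is the only point of $D$ in $O_k$. Hence $\Phi(y_k)=\widehat y_k$. The tracker thus enters phase $1$ with the gap $T\Delta/3$, and it is updated exactly during this phase. At each of the $M$ tosses, the gap is at least $\beta^{M-1}T\Delta/3\geq H\Delta/9$.

\textbf{Entrywise Quantizers.} Again $a=1$. Round every entry to the nearest point of $\Delta\mathbb Z$, so that $\sum_i\delta_i^2=3\Delta^2/4$. The coin's action $X$ pays $X\Delta/(3\alpha)$. An update moves an entry from zero by $\Delta/3$, and rounding moves it back. So the coin is fair in the finite game. In the true game, after $r$ plays of $+1$ and $k-r$ plays of $-1$, the gap is
\[
\frac\Delta{3\alpha}(2-\beta^r-\beta^{k-r})\geq\frac\Delta{3\alpha}(1-\beta^k)=\frac\Delta3g_{k-1}.
\]
By \eqref{eq:MT}, this is at least $M\Delta/9$ for $k\geq T$.

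\textbf{Unbiased Quantizers.} The A-type has actions $\pm1$, and the coin's payoffs are zero. In the true game, the $Y_k$ are independent fair signs under every strategy. The quantizer first adds $\pm\frac\Delta2\mathbf 1_+$ with a fair sign, skipping this step if either outcome lies outside $Z$. It then rounds each entry without bias to a neighboring point of $\frac\Delta{2d}\mathbb Z$, fixing grid points. Thus $\Phi$ is unbiased and $\|\Phi(z)-z\|_1\leq\Delta$.

Up to stage $K$, the first step is never skipped, and the coin's entry for $-1$ stays at zero. So at each stage the tracker's gap $G_k$ is multiplied by $\beta$ or $1$ and then receives an increment $\xi$. Given all earlier events, $\xi$ is centered, $|\xi|\leq\Delta$, and $\E\xi^2\geq\Delta^2/4$.

Fix $T\leq k<K$, and condition on the past just before the rounding at stage $k-M+1$. Let $y$ be the gap at that moment, and put $V=y^2+M\Delta^2$. Over the next $M$ roundings, the second moment of the gap stays at most $V$, and
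\[
\E G_k^2\geq\beta^{2(M-1)}(y^2+M\Delta^2/4)\geq V/36.
\]
Since $\E(g+\xi)^4\leq g^4+8g^2\Delta^2+3\Delta^4$ for every real $g$, we also have
\[
\E G_k^4\leq y^4+8M\Delta^2V+3M\Delta^4\leq12V^2.
\]
The Paley--Zygmund inequality gives $G_k^2\geq V/72$ with probability at least $(4\cdot36^2\cdot12)^{-1}>10^{-5}$. On this event, $|G_k|\geq\sqrt M\Delta/9$.

In the finite game, let the A-type play $a_k=1$ if $G_k\geq0$ and $a_k=-1$ otherwise. Then $Y_k$ has conditional mean $\tanh(|G_k|/(2\tau))$, as required. The payoff of this strategy, and hence $\vv_\infty$, exceeds $v_\infty$ by at least \eqref{eq:gap}.
\end{proof}

\begin{remark}
Scaling $Z$, $\tau$, $\Delta$ and the N-types' payoffs by a common factor changes nothing. These examples can therefore be read as games with bounded payoffs at a low temperature. By \eqref{eq:fixed}, no single game with fixed learners can attain the rates \eqref{eq:eps} for all $\gamma$.
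\end{remark}

\section{CONCLUSION}\label{sec:end}

We determined the worst-case cost of quantizing the estimates of Q-learners, up to an absolute constant, for general, entrywise and unbiased quantizers. For a fixed step size, the exponents of the horizon are $2$, $3/2$ and $3/2$, respectively. Uniformly over step sizes, they are $5/2$, $5/2$ and $2$. No factor depending on the numbers of actions is needed, and the bounds apply to strategies and general-sum equilibria as well as to values. For a fixed zero-sum game, the exponent is $1$, and the approximation remains valid as discounting vanishes.

Open questions include \textit{(i)} the best constant in \eqref{eq:fixed}, where ours is exponential in $\operatorname{diam}(Z)/(\alpha\tau)$, and \textit{(ii)} whether the bounds for classes (b) and (c) can be attained with boundedly many actions when $\alpha$ is much larger than $1-\gamma$.

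\appendices
\section{Proof of Lemma \ref{lem:score}}

There are finitely many plays through stage $k$. The probability of each is $\prod_{\ell\leq k}\piz(z_\ell+te_\ell)(b_\ell)$ times a factor that comes from $\pi$ and $\Phi$ and does not depend on $t$. By \eqref{eq:soft}, its logarithmic derivative in $t$ is $\Sigma=\sum_{\ell\leq k}\sum_is_\ell^i$, where
\[
s_\ell^i=\frac1\tau\Big(e_\ell^i(b_\ell^i)-\E_t\big[e_\ell^i(b_\ell^i)\mid h_\ell\big]\Big).
\]
Given $h_\ell$, the variables $s_\ell^i$ are centered and independent across $i$, and those of earlier stages are known. They are therefore pairwise orthogonal. Bounding each conditional variance by the second moment gives $\E_t\Sigma^2\leq\E_t\mathcal E_k/\tau^2$. Hence
\[
\Big|\frac{d}{dt}\E_tu^j(a_k,b_k)\Big|=\big|\E_t[u^j(a_k,b_k)\Sigma]\big|\leq\frac U\tau\sqrt{\E_t\mathcal E_k},
\]
and we integrate over $t\in[0,1]$.

\section{Proof of Lemma \ref{lem:energy}}

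(a) Fix $b_0,\ldots,b_k$. The vector $(P_{b_0}e_0,\ldots,P_{b_k}e_k)$ has Euclidean norm $\sqrt{\mathcal E_k}$ and is linear in $(\xi_0,\ldots,\xi_k)$. Suppose that only $\xi_\ell$ is nonzero, and let $y$ be one of its entries. From stage $\ell$ on, the successive plays of this entry contribute $y^2,\beta^2y^2,\beta^4y^2,\ldots$ to $\mathcal E_k$. There are at most $k-\ell+1$ such plays, so $\mathcal E_k\leq g_{k-\ell}\|\xi_\ell\|_2^2$. The triangle inequality gives the general case.

(b) An entry $y$ of the error belonging to N-type $i$ changes only when it is played, and its new absolute value is then at most $\beta|y|+\delta_i$. After $r$ plays, its absolute value is thus at most $g_r\delta_i$. Each N-type plays one entry per stage, so $\|P_{b_\ell}e_\ell\|_2^2\leq g_k^2\sum_i\delta_i^2$ for all $\ell\leq k$.

(c) Put $e_\ell'=(I-\alpha P_{b_\ell})e_\ell$. Since $1-\beta^2\geq\alpha$ and $\xi_{\ell+1}$ is conditionally centered,
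\begin{align*}
\|e_\ell'\|_2^2&\leq\|e_\ell\|_2^2-\alpha\|P_{b_\ell}e_\ell\|_2^2,\\
\E\|e_{\ell+1}\|_2^2&\leq\E\|e_\ell'\|_2^2+\Delta^2.
\end{align*}
Telescoping gives $\alpha\E\mathcal E_k\leq(k+1)\Delta^2$, and also $\E\|e_\ell\|_2^2\leq(\ell+1)\Delta^2$. Therefore
\[
\E\mathcal E_k\leq(k+1)\Delta^2\min\{1/\alpha,\,k+1\}.
\]
The minimum is at most $2g_k$, because
\[
\alpha g_k\geq1-\exp(-\alpha(k+1))\geq\tfrac12\min\{1,\alpha(k+1)\}.
\]

\section{Proof of Lemma \ref{lem:couple}}

Let $z\vee z'$ be the entrywise maximum, and set
\[
\nu(b)=\piz(z\vee z')(b)\,\exp\big(-\|P_b(z-z')\|_1/\tau\big).
\]
This is the expression \eqref{eq:soft} with the entrywise minimum of $z$ and $z'$ in the numerators and their maximum in the denominators. Hence $\nu\leq\piz(z)$ and $\nu\leq\piz(z')$. By \eqref{eq:linear},
\[
\|F(z,a,b)-F(z',a,b)\|_1=\|z-z'\|_1-\alpha\|P_b(z-z')\|_1.
\]
It follows that
\[
\nu(b)\,\rho\big(F(z,a,b),F(z',a,b)\big)=\piz(z\vee z')(b)\,\rho(z,z').
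\]
Summing over $b$ proves the lemma.

\section{Proof of Lemma \ref{lem:vote}}

Decreasing $\mu$ if necessary, we may assume that $\mu\sqrt N\leq1$. Put $\mu_k'=\min\{\mu_k,\mu\}$. Using fresh randomness, change each $Y_k=1$ to $-1$ with probability $(\mu_k-\mu_k')/(1+\mu_k)$. This can only decrease $S$, and the conditional means in the enlarged filtration become $\mu_k'$. So we may also assume that $0\leq\mu_k\leq\mu$ and $\Pr(\mu_k=\mu)\geq\theta$.

The partial sum $S_k=\sum_{\ell\leq k}w_\ell Y_\ell$ is then a martingale with variance at most $1$ plus a drift in $[0,1]$. Thus $\E S_k^2\leq4$. With $r=\sqrt{8/\theta}$, Markov's inequality gives
\begin{equation}\label{eq:event}
\Pr\big(\mu_k=\mu,\ |S_{k-1}|\leq r\big)\geq\theta/2.
\end{equation}

We now replace the signs one at a time, as in Lindeberg's method. Let $f_k(y)=\E\tanh(y+\sum_{\ell>k}w_\ell Y_\ell^0)$, where the $Y_\ell^0$ are independent fair signs. The random sum lies in $[-2,2]$ with probability at least $3/4$, so $f_k'(y)\geq\frac34\sech^2(|y|+2)>0$. Since $f_{k-1}(y)$ is the average of $f_k(y+w_k)$ and $f_k(y-w_k)$, \eqref{eq:event} gives
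\begin{align*}
&\E f_k(S_k)-\E f_{k-1}(S_{k-1})\\
&\quad=\tfrac12\E\Big[\mu_k\big(f_k(S_{k-1}+w_k)-f_k(S_{k-1}-w_k)\big)\Big]\\
&\quad\geq\frac\theta2\cdot\frac{\mu}{3\sqrt N}\cdot\frac34\sech^2(r+3).
\end{align*}
Summing over $k$ yields
\[
\E\tanh S-\E\tanh S^0\geq\frac\theta8\sech^2(r+3)\,\mu\sqrt N.
\]
The left-hand side equals
\[
\int_{\mathbb R}\big(\Pr(S>x)-\Pr(S^0>x)\big)\sech^2x\,dx,
\]
and $\int_{\mathbb R}\sech^2x\,dx=2$. Hence the claimed inequality holds with $c_\theta=\theta\sech^2(r+3)/16$ on a set of $x$ of positive measure. This set contains a point that is not of the form $\sum_k\pm w_k$.

\end{document}
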